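# How Fast Must the Gain Grow? Data-Free Formation Control for Diffusively Coupled Passive Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong diffusive coupling brings maximal equilibrium-independent passive (MEIP) agents close to a prescribed formation, but the required gain depends on the agents and is usually found from data. We ask which gain schedules, fixed in advance, reach the formation for all such agents. We consider proportional edge controllers, a feasible formation, and control-affine SISO agents whose storage functions are radially unbounded in the state and locally bounded in the steady state. A nondecreasing uniform gain $\alpha(t)$ works for all these networks if and only if $\int^\infty dt/\alpha(t)<\infty$. If the inverse steady-state relations are Hölder continuous with exponent $\theta\in(0,1]$, the exact condition is $\int^\infty t^{-\theta/(1+\theta)}dt/\alpha(t)<\infty$. Thus, raising the gain too slowly is unsafe. For every unbounded schedule violating the condition, some network is globally asymptotically stable at every constant gain, yet has unbounded formation error under the schedule. For agents with nonnegative high-frequency gain, the criterion extends to edge-dependent schedules through the algebraic connectivity. We also show that dead-zone gain adaptation can fail for two strictly passive agents, and give a one-bit rule achieving practical formation control with a bounded gain.

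## I. Introduction

Passivity allows one to design couplings for a multi-agent system with little knowledge of its agents. Its equilibrium-independent variants [1], [2] do not even require the operating point to be known. Strong coupling, in turn, suppresses differences between agents [3], [4]. Sharf, Koch, Zelazo and Allgöwer [5] combined these ideas. They showed that amplifying a fixed edge controller brings MEIP agents within any tolerance of a desired formation, and they bounded the required gain from experiments. They also proposed an "almost data-free" scheme [5, Remark 3], which raises the gain on a slow time scale and uses one bit of data, namely whether the network has converged to within the tolerance.

In this work, we ask whether that last bit can be dropped. The gain must then follow a schedule chosen before the agents are known, and we determine which schedules succeed.

Growing gains have been studied under other hypotheses. High-gain adaptive control [6] and $\lambda$-tracking [7] rely on minimum-phase conditions, and funnel coupling [8] was developed for scalar or fully actuated agents. The theory of slowly varying systems [9, Sec. 9.6] requires Lyapunov functions whose derivative in the parameter is controlled. MEIP provides none of these properties. The closest positive result we know is due to Attouch and Czarnecki [10]. They prove convergence results for a maximal monotone flow with a growing penalty, under a sufficient condition which reads $\int^\infty dt/\alpha(t)<\infty$ for quadratic penalties. On the negative side, vanishing perturbations are known to destabilize some globally stable systems [11], [12]. Those examples are not subject to passivity at every equilibrium.

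We make three contributions, for proportional controllers and under Assumption 1 below.

- We prove that the condition of [10] is necessary and sufficient for a nondecreasing uniform gain to work for all MEIP agents. Sufficiency adapts their energy estimate, and necessity rests on a new construction of passive agents.
- We find the exact, weaker condition for Hölder continuous inverse steady-state relations, and extend both criteria to edge-dependent gains when the agents have nonnegative high-frequency gain. In the Lipschitz case, $\alpha(t)=(1+t)^\gamma$ works for all agents exactly when $\gamma>1/2$.
- We show that raising the gain whenever the error exceeds the tolerance can fail, however small the adaptation rate, and we give a rule which does not.

To our knowledge, no necessary growth condition of this kind was known. The constant-gain results of [5] are unaffected.

*Notations.* The graph $\mathcal G=(\mathbb V,\mathbb E)$ is connected, with $n\ge2$ vertices and incidence matrix $\mathcal E\in\mathbb R^{n\times|\mathbb E|}$. We write $\mathbf e_i$ for the unit vectors, $\mathbf 1$ for the all-one vector, and $P$ for the orthogonal projection onto $\mathbf 1^\perp$. Norms are Euclidean. The letter $C$ denotes constants which do not depend on time.

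## II. Background: Passivity in Diffusively Coupled Systems

Each vertex carries a SISO agent

$$\dot x_i=f_i(x_i)+g_i(x_i)u_i,\qquad y_i=h_i(x_i),\tag{1}$$

with $f_i,g_i$ locally Lipschitz and $h_i$ of class $C^1$. We call $\nabla h_i^Tg_i$ its high-frequency gain. The edge controllers receive $\zeta=\mathcal E^Ty$ and produce $\mu$, and the agents receive $u=-\mathcal E\mu$. The steady-state relation $k_i$ consists of the input-output pairs $(\bar u,\bar y)$ at equilibria of (1). We regard $k_i^{-1}$ as a set-valued map from outputs to inputs.

**Definition 1** ([2]). An agent is *MEIP* if $k_i$ is maximally monotone and each $(\bar u,\bar y)\in k_i$ has a $C^1$ storage function $S_i\ge0$ satisfying

$$\dot S_i\le(u_i-\bar u)(y_i-\bar y)\tag{2}$$

along all trajectories.

Our counterexamples satisfy more. We call an agent *strictly MEIP* if, in addition, each pair comes from a single equilibrium, $S_i$ is positive definite about it, and (2) remains true after subtracting a continuous function $\Delta_i(x_i)$ from its right side. We require that $\Delta_i$ vanish only at the equilibrium and dominate a positive multiple of $(y_i-\bar y)^2$. Such agents are in particular output-strictly MEIP.

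## III. Problem Formulation

Fix a desired formation $\zeta^\star\in\mathrm{Im}(\mathcal E^T)$. We use the proportional controllers of [5], with time-varying gains:

$$\mu_e=a_e(t)(\zeta_e-\zeta_e^\star).\tag{3}$$

A *schedule* is a function $a:[0,\infty)\to(0,\infty)^{|\mathbb E|}$ with nondecreasing, right-continuous entries. It is *uniform* if $a=\alpha(t)\mathbf 1$. Let $L(t)=\mathcal E\,\mathrm{diag}(a(t))\mathcal E^T$, and let $\lambda_2(t)$ and $\lambda_n(t)$ be its smallest and largest nonzero eigenvalues.

**Assumption 1.**

i) The agents are MEIP. Each storage function is radially unbounded, and its value at any fixed state is bounded as $(\bar u,\bar y)$ ranges over a bounded subset of $k_i$.

ii) There are pairs $(u_i^\star,y_i^\star)\in k_i$ with $\mathcal E^Ty^\star=\zeta^\star$ and $\mathbf 1^Tu^\star=0$.

Without ii), no diffusive coupling has the desired formation as a steady state. We denote the class of networks on $\mathcal G$ satisfying Assumption 1 by $\mathcal C_0$. For $\theta\in(0,1]$, the subclass $\mathcal C_\theta$ further requires each $k_i^{-1}$ to be single-valued and $\theta$-Hölder near $y_i^\star$, for some choice of the pairs in ii).

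**Problem 1.** Call a schedule *universal* for a class if, for every network in the class and every initial condition, the state is bounded and $\zeta(t)\to\zeta^\star$. Determine the universal schedules.

One might expect every sufficiently slow, unbounded schedule to be universal. The following example shows the obstacle.

**Example 1.** Relative to the steady state $\bar y$, the agent $\dot y=u-y$ dissipates $\int_0^T(y-\bar y)^2dt$. If $y$ is constant, this vanishes for one value of $\bar y$. If $y$ drifts, it is positive for all $\bar y$ at once, being at least $\int_0^T(y-m_T)^2dt$, where $m_T$ is the mean of $y$ on $[0,T]$. Passivity does not prevent an agent from storing this amount instead of dissipating it. For $y=(1+t)^{-\gamma}$ with $0<\gamma<1/2$, the amount grows like $T^{1-2\gamma}$.

## IV. Formation Control with Scheduled Gains

We first state the solution of Problem 1, and then treat fast and slow schedules in turn.

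**Theorem 1.** *Fix $\mathcal G$, $\zeta^\star$, a schedule $a$ and $\theta\in[0,1]$, and consider the condition*

$$\int_1^\infty\frac{dt}{t^{\theta/(1+\theta)}\,\lambda_2(t)}<\infty.\tag{4}$$

*a) If (4) holds, all trajectories of all networks in $\mathcal C_\theta$ are bounded. Moreover, $\zeta(t)\to\zeta^\star$ provided that either $\lambda_n/\lambda_2$ is bounded or all agents have nonnegative high-frequency gain.*

*b) If (4) fails and $\lambda_2(t)\to\infty$, there is a network in $\mathcal C_\theta$ with the following two properties. For every constant positive gain vector, it has a globally asymptotically stable equilibrium. Under the schedule, $\limsup_{t\to\infty}\|\zeta(t)-\zeta^\star\|=\infty$ for a nonempty open set of initial conditions.*

*The network in b) consists of $n-2$ integrators and two strictly MEIP agents with four states each. All high-frequency gains equal one. The vector fields are $C^1$, and are $C^\infty$ if $\theta\in\{0,1\}$.*

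**Corollary 1.** *A uniform schedule is universal for $\mathcal C_\theta$ if and only if $\int_1^\infty t^{-\theta/(1+\theta)}dt/\alpha(t)<\infty$. An arbitrary schedule is universal for the networks in $\mathcal C_\theta$ with nonnegative high-frequency gains if and only if (4) holds.*

The corollary follows from the theorem, apart from the easy case of bounded $\lambda_2$, which is treated in the appendix.

**Remark 1.** The gain $c(1+t)^\gamma$, with $c,\gamma>0$, is universal for $\mathcal C_\theta$ exactly when $\gamma>1/(1+\theta)$. In particular, a linear ramp is not universal for $\mathcal C_0$, whatever its slope. Replacing $\alpha(t)$ by $\alpha(\delta t)$ does not change the criterion, so slowing a schedule down never makes it universal.

### A. Fast Schedules

Put $\beta=1/(1+\theta)$. Let $R(t)$ be the pseudoinverse of $L(t)$, and let $\rho=\operatorname{tr}R$. Then $R$ is nonincreasing in the semidefinite order, and $1/\lambda_2\le\rho\le(n-1)/\lambda_2$. Hence (4) says that $(1+t)^{\beta-1}\rho(t)$ is integrable.

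Set $z=y-y^\star$, $v=u-u^\star$ and $b=-u^\star$. Both $v$ and $b$ lie in $\mathbf 1^\perp$, and

$$v=b-Lz,\qquad Pz=R(b-v).\tag{5}$$

Define

$$W(T)=\int_0^Tb^TRv\,dt,\qquad D(T)=\int_0^Tv^TRv\,dt,\qquad V(T)=\int_0^Tv\,dt.$$

Let $S$ be the sum of the storage functions at $(u^\star,y^\star)$. By (5), $\int_0^Tv^Tz\,dt=W(T)-D(T)$, so

$$S(x(T))+D(T)\le S(x(0))+W(T).\tag{6}$$

The first lemma is the passive counterpart of the energy estimate in [10, Sec. 2].

**Lemma 1.** *For any network in $\mathcal C_0$ and any schedule, solutions exist for all $t\ge0$ and satisfy*

$$S(x(T))+\tfrac12D(T)\le S(x(0))+\tfrac12\|b\|^2\int_0^T\rho\,dt.\tag{7}$$

*If $\lambda_2\to\infty$, then $\frac1T\int_0^T\|\zeta-\zeta^\star\|^2dt\to0$.*

*Proof.* Insert $2b^TRv\le b^TRb+v^TRv$ in (6). This gives (7), and radial unboundedness excludes finite escape. If $\rho\to0$, then $D(T)=o(T)$. The last claim follows from $\|Pz\|^2\le2\rho(0)(\rho\|b\|^2+v^TRv)$. ∎

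For $\theta>0$, condition (4) does not make $\rho$ integrable, so (7) is not enough. We use passivity at other steady states, which approach $y^\star$ as the horizon grows.

**Lemma 2.** *Suppose that $\theta>0$ and (4) holds. Along any trajectory of a network in $\mathcal C_\theta$,*

$$\|V(T)\|\le C(1+T)^\beta(1+|W(T)|).\tag{8}$$

*Proof.* Choose $s_0>0$ such that each $\phi_i=k_i^{-1}(y_i^\star+\cdot)-u_i^\star$ is $\theta$-Hölder on $[-2s_0,2s_0]$. Take a unit vector $\xi\perp\mathbf 1$ and $s\in(0,s_0]$. The continuous function $c\mapsto\sum_i\phi_i(s\xi_i+c)$ is nonpositive at $-s$ and nonnegative at $s$, so it has a zero $c\in[-s,s]$. Put $\bar z=s\xi+c\mathbf 1$ and $\bar v_i=\phi_i(\bar z_i)$. Then $\bar v\perp\mathbf 1$ and $\|\bar v\|\le Cs^\theta$.

By Assumption 1, the initial storage at $(u^\star+\bar v,y^\star+\bar z)$ is bounded uniformly in $s$ and $\xi$. Therefore

$$-C\le\int_0^T(v-\bar v)^T(z-\bar z)\,dt=W-D-s\xi^TV-\bar v^T\!\int_0^TPz\,dt+sT\bar v^T\xi.$$

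Choose $s=s_0(1+T)^{-\beta}$. The last term is bounded, since $s^{1+\theta}T\le C$. As $\theta\beta=1-\beta$, we also have

$$s^\theta\int_0^T\rho\,dt\le C\int_0^T(1+t)^{\beta-1}\rho\,dt\le C.$$

Hence (5) and the Cauchy–Schwarz inequality give

$$\Big|\bar v^T\!\int_0^TPz\,dt\Big|\le Cs^\theta\Big[\|b\|\int_0^T\rho\,dt+\Big(D\int_0^T\rho\,dt\Big)^{1/2}\Big]\le C+C\sqrt D\le C+D.$$

Thus $s\xi^TV\le C+W$. Taking $\xi$ in the direction of $V(T)\in\mathbf 1^\perp$ proves (8). ∎

The third lemma turns finite dissipation into convergence.

**Lemma 3.** *Suppose that $x$ is bounded, $D(\infty)<\infty$ and $R(t)b\to0$. If $\lambda_n/\lambda_2$ is bounded, or if all high-frequency gains are nonnegative, then $Pz\to0$.*

*Proof.* Let $\omega=\max_iz_i-\min_iz_i\le2\|Pz\|$. Fix $\delta>0$, and take $t_0$ such that $\|Rb\|\le\delta/4$ for $t\ge t_0$. On $\Omega=\{t\ge t_0:\omega(t)>\delta\}$, (5) gives $\|Rv\|\ge\delta/4$. Since $v^TRv\ge\lambda_2\|Rv\|^2$, the set $\Omega$ has finite measure.

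Suppose that $\lambda_n/\lambda_2$ is bounded. As $\|v\|\le\lambda_n\|Rv\|$, we get $\|v\|\le Cv^TRv$ on $\Omega$. Thus $|\dot\omega|\le C(1+\|v\|)$ is integrable on $\Omega$.

Suppose instead that the high-frequency gains are nonnegative. For almost every $t$, we have $\dot\omega=\dot z_i-\dot z_l$, where $i$ maximizes $z$ and $l$ minimizes it. Since $u=-Lz$, we have $u_i\le0\le u_l$, so $\dot\omega\le C$.

In both cases, the derivative of $\max\{\omega-\delta,0\}$ is bounded above by an integrable function. This function of time therefore converges. Its limit is zero, as $\Omega$ has finite measure. ∎

*Proof of Theorem 1a).* Condition (4) forces $\rho\to0$. By Lemma 3, it suffices to bound $S(x(T))$ and $D(T)$. For $\theta=0$, this is (7). For $\theta>0$, we bound $W$ and use (6).

For $T\ge T_0\ge1$, integration by parts gives

$$W(T)=W(T_0)-b^TR(T_0)V(T_0)+b^TR(T)V(T)+\int_{(T_0,T]}b^T(-dR)V.$$

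The matrix measure $-dR$ is positive semidefinite, so its norm is dominated by $-d\rho$. Moreover,

$$(1+T)^\beta\rho(T)+\int_{(T_0,T]}(1+t)^\beta(-d\rho)\le\epsilon(T_0):=(1+T_0)^\beta\rho(T_0)+\beta\int_{T_0}^\infty(1+t)^{\beta-1}\rho\,dt.$$

By monotonicity, the first term of $\epsilon(T_0)$ is at most $C\int_{T_0/2}^{T_0}(1+t)^{\beta-1}\rho\,dt$. Hence $\epsilon(T_0)\to0$. Lemma 2 now yields

$$|W(T)|\le C_{T_0}+C\epsilon(T_0)\Big(1+\max_{[T_0,T]}|W|\Big),$$

where $C$ does not depend on $T_0$. Choosing $T_0$ with $C\epsilon(T_0)\le1/2$ shows that $W$ is bounded. ∎

### B. Slow Schedules

We now make Example 1 rigorous. The next lemma realizes, inside a strictly MEIP agent, any signal that gains energy relative to all steady states at once.

**Lemma 4.** *Let $\kappa:\mathbb R\to\mathbb R$ be an increasing $C^1$ bijection. On $[0,\infty)$, let $j$ be locally Lipschitz and let $\hat y,\eta$ be smooth, with $\eta>0$ and $\int_0^\infty\eta(1+|j|)\,dt<\infty$. Suppose that*

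$$\int_0^T(j-\bar q)(\hat y-\kappa(\bar q))\,dt\ge A(T)-c(\bar q)\qquad\text{for all }T\ge0,\ \bar q\in\mathbb R,\tag{9}$$

*where $c$ is continuous and $0\le A(T)\to\infty$.*

*Then there is a strictly MEIP agent with state $(y,q,\tau,w)$, input $v$ and output $y$, which satisfies Assumption 1i) and has the steady-state relation $v=y+\kappa^{-1}(y)$. Its vector field is as regular as $j$ and $\kappa$. On the set where $w\ge3$, $\tau\ge2$ and $|y-\hat y(\tau)|\le\eta(\tau)$, it obeys*

$$\dot y=v-y-j(\tau),\qquad\dot\tau=1,\qquad\dot q=\dot w=0.\tag{10}$$

*Proof.* Let $H$ be smooth and nondecreasing, with $H=0$ on $(-\infty,0]$ and $H=1$ on $[1,\infty)$. Set

$$\chi=H(w-2)\,H(\tau-1)\,H\!\Big(2-\frac{(y-\hat y(\tau))^2}{\eta(\tau)^2}\Big).$$

Products containing $\chi$ or $H(\tau)$ are read as zero for $\tau\le0$. The agent is

$$\begin{aligned}\dot y&=v-y-(1-\chi)q-\chi j(\tau),&\qquad\dot q&=(1-\chi)(y-\kappa(q)),\\ \dot\tau&=\chi-(1-H(w))\tau,&\dot w&=-(1-\chi)w.\end{aligned}$$

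It reduces to (10) when $\chi=1$. At an equilibrium, $\chi\ne1$, since otherwise $\dot\tau=1$. So $w=0$, and then $\chi=\tau=0$. The equilibria are thus $(\bar y,\bar q,0,0)$, with $\bar y=\kappa(\bar q)$ and input $\bar v=\bar y+\bar q$. The resulting relation is a continuous increasing bijection, hence maximally monotone.

Choose an even $C^1$ function $B$ with $B(0)=0$, $B'>0$ on $(0,\infty)$, $B(\tau)\to\infty$, and $B\le A+1$ on $[0,\infty)$. Fix $\bar q$, put $E=2\eta(1+|j|+|\bar q|)$, and define

$$N(\tau)=c(\bar q)+1-B(\tau)+\int_0^\tau(j-\bar q)(\hat y-\bar y)\,dt+\int_\tau^\infty E\,dt,\qquad\tau\ge0.$$

By (9), $N\ge0$. Wherever $\chi>0$, we have $|y-\hat y(\tau)|\le2\eta(\tau)$, so

$$N'(\tau)+B'(\tau)\le(j(\tau)-\bar q)(y-\bar y)-2\eta(\tau).\tag{11}$$

Take the storage function

$$S=\tfrac12(y-\bar y)^2+\tfrac12(q-\bar q)^2+\tfrac12w^2+B(\tau)+H(w-1)H(\tau)N(\tau).$$

It is $C^1$, positive definite, radially unbounded and continuous in $\bar q$. The derivative of its last term is at most $\chi N'(\tau)$. Indeed, $H'(w-1)\dot w\le0$ and $H(w-1)(1-H(w))=0$, while $\chi>0$ implies $w>2$ and $\tau>1$. Differentiating the other terms and using (11) gives $\dot S\le(v-\bar v)(y-\bar y)-\Delta$, where

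$$\Delta=(y-\bar y)^2+(1-\chi)\big[(q-\bar q)(\kappa(q)-\bar y)+w^2\big]+(1-H(w))\tau B'(\tau)+2\chi\eta(\tau).$$

Every term is nonnegative, and their sum vanishes only at the equilibrium. ∎

The last lemma shows that the failure of (4) supplies the energy needed in (9). Its proof is in the appendix.

**Lemma 5.** *Let $r:[0,\infty)\to(0,1)$ be smooth and nonincreasing, with $r\to0$ and $\int_0^\infty(1+t)^{\beta-1}r\,dt=\infty$. There are an odd increasing $C^1$ bijection $\kappa$ and a smooth nonincreasing $\nu:[0,\infty)\to(0,1)$ such that, with $m=(1-\nu)r$, the function*

$$J(T)=\inf_{\bar q\in\mathbb R}\int_0^T(\nu-\bar q)(m-\kappa(\bar q))\,dt$$

*is bounded below and tends to infinity. For $\theta>0$, one can take $\kappa(q)=|q|^{1/\theta}\operatorname{sgn}q$. For $\theta=0$, one can take $\kappa\in C^\infty$.*

*Sketch of proof of Theorem 1b).* We place two agents from Lemma 4 at vertices whose effective resistance decays too slowly, and subject them to opposite constant forces. Their outputs drift as the gains rise, and they store the energy provided by Lemma 5. They spend part of it on short pulses of growing height. The appendix contains the full proof.

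## V. Practical Formation Control with One Bit of Data

A universal schedule is unbounded. To keep the gain bounded, one can accept a tolerance $\varepsilon>0$ and use feedback. The obvious choice is to raise a uniform gain while the error exceeds the tolerance:

$$\dot\alpha=\Psi(\|\zeta-\zeta^\star\|).\tag{12}$$

Here $\Psi\ge0$ is nondecreasing, vanishes on $[0,\varepsilon]$, and is not identically zero. This includes the $\lambda$-tracking law $\Psi(s)=s\max\{s-\varepsilon,0\}$ [7]. It also includes the law that ramps at an arbitrarily small constant rate outside the tolerance. The latter is the scheme of [5, Remark 3], with its test of convergence replaced by a test of the current error.

**Theorem 2.** *Let $\mathcal G$ be a single edge. For every such $\Psi$ and every $\alpha(0)>0$, there is a network in $\mathcal C_1$ of two strictly MEIP agents, with affine steady-state relations, for which (12) fails. Namely, along some closed-loop trajectory, $\alpha(t)\to\infty$, and for every $\ell\in\mathbb N$ the error is at least $\ell$ throughout some interval of length $\ell$.*

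*Proof.* Choose $y^\star$ with $\mathcal E^Ty^\star=\zeta^\star$. We use two copies of an agent from Lemma 4 with $\kappa(q)=q$, connected by

$$v=1+u_1,\quad y_1=y_1^\star+y\ \ \text{(first copy)},\qquad v=1-u_2,\quad y_2=y_2^\star-y\ \ \text{(second copy)}.\tag{13}$$

Assumption 1ii) holds with $u^\star=(-1,1)$. When the copies have the same state, the error is $2|y|$ and $v=1-2\alpha y$. Given a smooth $\hat y$ vanishing on $[0,2]$, define

$$\hat\alpha(\tau)=\alpha(0)+\int_0^\tau\Psi(2|\hat y|)\,dt,\qquad j=1-(1+2\hat\alpha)\hat y-\hat y'.$$

If Lemma 4 applies to $(j,\hat y)$, then by (10) the closed loop has the trajectory $\tau=t+2$, $y=\hat y(\tau)$, $\alpha=\hat\alpha(\tau)$, $w=3$, $q=0$.

We build $\hat y$ in stages $\ell=1,2,\dots$, each consisting of a transition and a plateau. In transition $\ell$, the signal rises smoothly to a height at least $\ell$ at which $\Psi(2\hat y)>0$. It stays there for time at least $\ell$, and until $\hat\alpha\ge\max\{\ell,1/\varepsilon\}$, and then returns to zero. Call the resulting gain $\alpha_\ell$. The signal then moves monotonically to $m_\ell=1/(2+2\alpha_\ell)<\varepsilon/2$, which leaves the gain unchanged. It remains at $m_\ell$ on a plateau of length $T_\ell$, where $j=\hat y=m_\ell$.

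The gain is constant on plateaus, so the transitions can be chosen independently of the $T_\ell$. Hence the integral of $|(j-\bar q)(\hat y-\bar q)|$ over transition $\ell$ is at most $c_\ell(1+\bar q^2)$, with $c_\ell$ independent of the plateau lengths. We count $[0,2]$ as part of the first transition.

Every plateau contributes a nonnegative amount to (9). Since $m_{\ell-1}\ne m_\ell$, there is $\delta_\ell>0$ such that two consecutive plateaus contribute

$$T_{\ell-1}(m_{\ell-1}-\bar q)^2+T_\ell(m_\ell-\bar q)^2\ge\delta_\ell\min\{T_{\ell-1},T_\ell\}(1+\bar q^2).$$

Choose the lengths so that $\delta_\ell\min\{T_{\ell-1},T_\ell\}\ge\ell+c_1+\dots+c_{\ell+1}$ for all $\ell\ge2$. The integral in (9) is then at least $\ell$ when $T$ lies in stage $\ell+1\ge3$. Before stage 3, it is at least $-(c_1+c_2)(1+\bar q^2)$. Thus Lemma 4 applies, with any sufficiently rapidly decaying $\eta$. ∎

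Lemma 1 suggests a remedy. As the gain grows, the agents cannot keep the error large for a fixed fraction of the elapsed time.

**Proposition 1.** *Start from any uniform gain. At each time $2^\ell$, $\ell\ge1$, double it if and only if $\|\zeta-\zeta^\star\|>\varepsilon$ throughout $[2^{\ell-1},2^\ell]$. For every network in $\mathcal C_0$ and every initial condition, the gain changes finitely often, the state is bounded, and $\zeta$ converges to some $\zeta_0$ with $\|\zeta_0-\zeta^\star\|\le\varepsilon$.*

*Proof.* Along any trajectory, the rule generates a schedule. Infinitely many doublings would give $\lambda_2\to\infty$ and $\limsup_{T\to\infty}\frac1T\int_0^T\|\zeta-\zeta^\star\|^2dt\ge\varepsilon^2/2$, contradicting Lemma 1. So $L$ is eventually constant.

The network has a steady state at this gain. Indeed, write $k_i^{-1}(y_i^\star+\cdot)-u_i^\star=\partial F_i$, where $F_i$ is closed, proper, convex and minimized at zero [13, Sec. 24]. Consider

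$$\sum_iF_i(z_i)-b^Tz+\tfrac12z^TLz.$$

The last two terms are invariant under shifts along $\mathbf 1$, so we may minimize over the set $\min_iz_i\le0\le\max_iz_i$. The function is coercive there. Its minimizer $\bar z$ satisfies $-L\bar z\in k^{-1}(y^\star+\bar z)$.

Measure $z$ and $v$ from this steady state. Then (5) and (6) hold with $b=0$ after the last doubling. The state is therefore bounded, and the first case of Lemma 3 shows that $\zeta$ converges. Every later interval $[2^{\ell-1},2^\ell]$ contains a time with error at most $\varepsilon$, which bounds the limit. ∎

## VI. Case Study: Velocity Coordination with Internal Memory

The agents above are tailored to the gain law. We now give one explicit network whose state diverges under a whole family of laws. Two vehicles with linear drag and opposite wind forces seek a common velocity. Each has two internal states $m,s$:

$$\dot y=-y+u\pm1,\qquad\dot m=e^{-s}(y-m),\qquad\dot s=e^{-s}\varsigma,\qquad\varsigma=\min\{1,\ e^s(y-m)^2-\tanh s\}.$$

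While $\varsigma=1$, the state $m$ is a running average of $y$ with age $e^s$. The following computation is a continuous-time form of the usual variance recursion [14]. Since $\varsigma\le1$,

$$\tfrac{d}{dt}\big[e^s(m-\bar y)^2\big]=\varsigma(m-\bar y)^2+2(m-\bar y)(y-m)\le(y-\bar y)^2-(y-m)^2.$$

Considering the two signs of $s$ separately gives

$$\tfrac d{dt}\log\cosh s\le|\tanh s|(y-m)^2-e^{-s}\tanh^2s.$$

Hence $S=\frac12[(y-\bar y)^2+e^s(m-\bar y)^2+\log\cosh s]$ shows that the vehicles are strictly MEIP. Their relations are affine, so the network is in $\mathcal C_1$. By Theorem 1, the gain $\alpha=c(1+t)^\gamma$ achieves consensus with bounded states whenever $\gamma>1/2$.

Now take $0<\gamma<1/2$. We have $y_1+y_2=O(e^{-t})$ and $\dot\zeta=2-(1+2\alpha)\zeta$. The quantity $\omega=(1+2\alpha)\zeta$ satisfies

$$\dot\omega=(1+2\alpha)(2-\omega)+\frac{2\dot\alpha}{1+2\alpha}\,\omega.$$

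So $\omega\to2$ whenever $\alpha\to\infty$ and $\dot\alpha/\alpha^2\to0$. It follows that $y_1\sim Kt^{-\gamma}$ for some $K>0$. As long as $\varsigma=1$ for the first vehicle, $e^s=e^{s(0)}+t$ and

$$e^s(m-y_1)=e^{s(0)}(m(0)-y_1(t))+\int_0^t(y_1(t')-y_1(t))\,dt'.$$

The integral is asymptotic to $K\gamma t^{1-\gamma}/(1-\gamma)$, which outgrows $\sqrt t$. For all sufficiently large $m(0)$, the right side therefore exceeds $\sqrt{2(e^{s(0)}+t)}$ for every $t$. Then $\varsigma=1$ persists, and $s(t)\to\infty$.

The classical law $\dot\alpha=c\zeta^2$ [6] has the same effect. Here $\dot\alpha$ is bounded, and $\alpha\to\infty$, since otherwise $\zeta$ would have a positive limit. Thus $\omega\to2$ and $\alpha\sim(3ct)^{1/3}$, and the argument applies with $\gamma=1/3$. In this example, the velocities do reach consensus and only the internal state diverges.

## VII. Conclusions and Future Work

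We characterized the nondecreasing uniform gain schedules which achieve a feasible formation for all MEIP agents satisfying Assumption 1. For nonnegative high-frequency gains, the characterization extends to edge-dependent schedules. The criterion is a lower bound on growth, because a passive agent can store energy from the drift of its operating point. The same mechanism defeats dead-zone adaptation, while a test over intervals of doubling length succeeds.

The negative results are worst-case statements. They do not exclude a slow schedule tuned to known agents, and the failing trajectories of Theorems 1 and 2 start away from equilibrium. It remains open whether such failures can start from rest, and what the criterion is for dynamic edge controllers.

## References

[1] G. H. Hines, M. Arcak, and A. K. Packard, "Equilibrium-independent passivity: A new definition and numerical certification," *Automatica*, vol. 47, 2011.

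[2] M. Bürger, D. Zelazo, and F. Allgöwer, "Duality and network theory in passivity-based cooperative control," *Automatica*, vol. 50, 2014.

[3] J. M. Montenbruck, M. Bürger, and F. Allgöwer, "Practical synchronization with diffusive couplings," *Automatica*, vol. 53, 2015.

[4] J. Kim, J. Yang, H. Shim, J. Kim, and J. H. Seo, "Robustness of synchronization of heterogeneous agents by strong coupling and a large number of agents," *IEEE Trans. Automat. Control*, vol. 61, 2016.

[5] M. Sharf, A. Koch, D. Zelazo, and F. Allgöwer, "Model-free practical cooperative control for diffusively coupled systems," arXiv:1906.05204.

[6] C. I. Byrnes and J. C. Willems, "Adaptive stabilization of multivariable linear systems," in *Proc. 23rd IEEE Conf. on Decision and Control*, 1984.

[7] A. Ilchmann and E. P. Ryan, "Universal λ-tracking for nonlinearly-perturbed systems in the presence of noise," *Automatica*, vol. 30, 1994.

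[8] J. G. Lee, S. Trenn, and H. Shim, "Synchronization with prescribed transient behavior: Heterogeneous multi-agent systems under funnel coupling," arXiv:2012.14580.

[9] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[10] H. Attouch and M.-O. Czarnecki, "Asymptotic behavior of coupled dynamical systems with multiscale aspects," arXiv:0904.0397.

[11] E. D. Sontag and M. Krichman, "An example of a GAS system which can be destabilized by an integrable perturbation," *IEEE Trans. Automat. Control*, vol. 48, 2003.

[12] A. R. Teel and J. Hespanha, "Examples of GES systems that can be driven to infinity by arbitrarily small additive decaying exponentials," *IEEE Trans. Automat. Control*, vol. 49, 2004.

[13] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[14] B. P. Welford, "Note on a method for calculating corrected sums of squares and products," *Technometrics*, vol. 4, 1962.

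## Appendix

### A. Proving Lemma 5

For $\theta>0$, take $\kappa$ as in the statement. For $\theta=0$, choose $0=t_1<t_2<\cdots$ with $\int_{t_{\ell-1}}^{t_\ell}r\,dt\ge\ell$. Let $\psi(s)=se^{-1/s}$ for $s>0$, and $\psi(s)=0$ otherwise. Define

$$\kappa(q)=\sum_{\ell\ge2}2^{-\ell}r(t_\ell)\big[\psi(q-1/\ell)-\psi(-q-1/\ell)\big].$$

This is a smooth, odd, increasing bijection, and $\kappa(1/\ell)\le r(t_\ell)/4$ for $\ell\ge2$.

*Case 1: $\theta=0$ or $\int_0^\infty r^{1+\theta}dt=\infty$.* Define $\nu\in(0,1)$ by $\kappa(\nu)=(1-\nu)r$. It is smooth by the implicit function theorem, and it decreases to zero. Moreover, $m=\kappa(\nu)\ge(1-\nu(0))r$.

We claim that $\int_0^\infty\nu m\,dt=\infty$. For $\theta>0$, this holds because $\nu m=m^{1+\theta}$. For $\theta=0$ and $t\le t_\ell$, the inequality $\kappa(1/\ell)<(1-1/\ell)r(t)$ gives $\nu(t)>1/\ell$. Each interval $[t_{\ell-1},t_\ell]$ thus contributes at least $1-\nu(0)$.

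The integrand defining $J$ equals $(\nu-\bar q)(\kappa(\nu)-\kappa(\bar q))\ge0$. Its integral diverges for $\bar q=0$ by the claim. It also diverges for $\bar q\ne0$, as the integrand then tends to $\bar q\kappa(\bar q)>0$. Since $\nu\in(0,1)$, the infimum may be restricted to $\bar q\in[0,1]$. Continuous functions increasing pointwise to infinity on a compact set do so uniformly, so $J\to\infty$.

*Case 2: $\theta>0$ and $\int_0^\infty r^{1+\theta}dt<\infty$.* Take $\nu=\frac12(1+t)^{\beta-1}$. Then $m\ge r/2$, so $\int_0^\infty\nu m\,dt=\infty$. We have $\int_0^T\nu\,dt\le T^\beta$, and Hölder's inequality gives $\int_0^Tm\,dt\le CT^{\theta\beta}$. Put $X=|\kappa(\bar q)|T^\beta$. Since $|\bar q|=|\kappa(\bar q)|^\theta$,

$$\int_0^T(\nu-\bar q)(m-\kappa(\bar q))\,dt\ge\int_0^T\nu m\,dt-X-CX^\theta+X^{1+\theta}.$$

The sum of the last three terms is bounded below on $X\ge0$. ∎

### B. Proving Theorem 1b)

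*Step 1: Choosing two vertices.* We have $\sum_{i<l}(\mathbf e_i-\mathbf e_l)^TR(\mathbf e_i-\mathbf e_l)=n\rho$. Since (4) fails, we can label the vertices so that $b=\mathbf e_1-\mathbf e_2$ satisfies $\int_0^\infty(1+t)^{\beta-1}b^TRb\,dt=\infty$. Define

$$M(t)=L(t)+\mathbf e_1\mathbf e_1^T+\mathbf e_2\mathbf e_2^T,\qquad\xi(t)=M(t)^{-1}b.$$

The matrix $M$ is nondecreasing, and $M\succeq\sigma I$ for some $\sigma>0$. Thus $M^{-1}$ is nonincreasing, and $\xi$ has finite total variation on $[0,\infty)$.

Multiplying $M\xi=b$ by $\mathbf 1^T$ gives $\xi_1=-\xi_2=:r_0$. Hence $L\xi=(1-r_0)b$, so $2r_0=(1-r_0)b^TRb$, that is,

$$r_0=\frac{b^TRb}{2+b^TRb}.$$

This function decreases to zero. Let $r(t)$ be the average of $r_0$ over $[t,t+1]$ against a fixed smooth bump. Then $r$ is smooth and nonincreasing, and $r_0(t+1)\le r(t)\le r_0(t)$. Lemma 5 applies and provides $\kappa,\nu,m,J$. Write $A=\frac12(J-\inf J)$.

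*Step 2: The width $\eta$.* The function $\bar z=(1-\nu)\xi$ has finite total variation. Consider the finite measure

$$\varpi=(3+\|\bar z(0)\|)\,\delta_0+\|d\bar z\|+2(\nu(s)-\nu(s+3))\,ds$$

on $[0,\infty)$, where $\delta_0$ is the unit mass at zero, and put

$$Q(t)=\int_{[0,t]}e^{-\sigma(t-s)}\varpi(ds),\qquad Q_1(t)=Q(t)+\nu(t)-\nu(t+3)+r_0(t)-r_0(t+4).$$

The suprema of $Q_1$ over the intervals $[\ell,\ell+1]$ are summable. For $Q$, this follows from $\sup_{[\ell,\ell+1]}Q\le e^\sigma Q(\ell+1)$ and a geometric series. For the other terms, it follows by monotonicity and telescoping. We can therefore choose a smooth, positive, integrable $\eta$, tending to zero, such that

$$\eta(\tau)\ge Q_1(t)\qquad\text{whenever }t\ge0\text{ and }2\le\tau-t\le3.\tag{14}$$

*Step 3: The pulses.* Choose $s_1\ge3$ and $s_{\ell+1}\ge s_\ell+1$ such that $A\ge\ell^2$ and $m+\eta\le2^{-\ell}$ on $[s_\ell,\infty)$. Let $p\ge0$ be a sum of smooth unimodal bumps, the $\ell$th having height $\ell$ and support in $[s_\ell,s_\ell+1]$. Make them so narrow that

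$$\int_0^\infty e^{\sigma s}\|M(s)\|\,p(s)\,ds\le1.\tag{15}$$

Then $p^2\le A$, $\int_0^\infty p\,dt\le1/\sigma$ and $\int_0^\infty|p'|(m+\eta)\,dt\le4$.

Set $\hat y=m+p$ and $j=\nu-p'$, so that $\eta(1+|j|)$ is integrable. With $\bar y=\kappa(\bar q)$,

$$\begin{aligned}\int_0^T(j-\bar q)(\hat y-\bar y)\,dt&\ge J(T)+\int_0^T\big[(\nu-\bar q)p-p'm\big]dt-\tfrac12p(T)^2+\bar y\,p(T)\\&\ge A(T)+\inf J-|\bar q|/\sigma-4-\tfrac12\bar y^2.\end{aligned}$$

Thus (9) holds, and Lemma 4 provides an agent.

*Step 4: The network at constant gain.* Choose $y^\star$ with $\mathcal E^Ty^\star=\zeta^\star$. Place two copies of this agent at vertices 1 and 2, connected as in (13), and put integrators $\dot y_i=u_i$ at the other vertices. Then

$$k_i^{-1}(y_i^\star+z_i)=z_i+\kappa^{-1}(z_i)-b_i\quad(i=1,2),\qquad k_i^{-1}\equiv0\quad(i>2).$$

The network is therefore in $\mathcal C_\theta$, with $u^\star=-b$, and all high-frequency gains equal one.

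For a constant gain vector, form $\xi$ and $r_0$ as in Step 1, and solve $\kappa(\bar q)=(1-\bar q)r_0$. Substitution shows that there is an equilibrium with $z=(1-\bar q)\xi$. The sum of the storage functions at this equilibrium is positive definite and radially unbounded. Its derivative is at most $-\tilde z^TL\tilde z-\Delta_1-\Delta_2$, where $\tilde z$ is the output deviation. This bound is negative definite because $\mathcal G$ is connected. So the equilibrium is globally asymptotically stable.

*Step 5: The network under the schedule.* Take any initial condition with $\|z(0)\|<1$, $w_i(0)>3$ and $2<\tau_i(0)<3$ for $i=1,2$. These conditions define an open set. Keep $q_i$ and $w_i$ constant, put $\tau_i=t+\tau_i(0)$, and let $z$ solve

$$\dot z=-M(t)z+b-j(\tau_1)\mathbf e_1+j(\tau_2)\mathbf e_2.\tag{16}$$

By (10), this is the unique network trajectory, provided that both copies stay within $\eta(\tau_i)$ of $\hat y(\tau_i)$. We verify that they do.

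Let $\pi(t)=p(\tau_1)\mathbf e_1-p(\tau_2)\mathbf e_2$ and $\tilde z=z-\bar z-\pi$. Since $M\bar z=(1-\nu)b$, equation (16) gives, in the sense of measures,

$$d\tilde z=\big[-M\tilde z-M\pi+(\nu(t)-\nu(\tau_1))\mathbf e_1-(\nu(t)-\nu(\tau_2))\mathbf e_2\big]dt-d\bar z.$$

The transition matrix of $-M$ from time $s$ to time $t$ has norm at most $e^{-\sigma(t-s)}$. As $e^{\sigma s}\|M(s)\|$ is nondecreasing, (15) bounds the response to $M\pi$ by $2e^{-\sigma t}$. Also, $\pi(0)=0$, so $\|\tilde z(0)\|\le1+\|\bar z(0)\|$. Variation of constants now gives $\|\tilde z(t)\|\le Q(t)$. Furthermore, $\bar z_1=-\bar z_2=(1-\nu)r_0$, and

$$|\bar z_1(t)-m(\tau_i)|\le\nu(t)-\nu(t+3)+r_0(t)-r_0(t+4).$$

Together with (14), these bounds give

$$|z_1-\hat y(\tau_1)|\le\eta(\tau_1),\qquad|-z_2-\hat y(\tau_2)|\le\eta(\tau_2),$$

as required.

Finally, $z_1-z_2\ge p(\tau_1)-2\sup\eta$, which is unbounded. The difference $z_1-z_2$ is a signed sum of entries of $\zeta-\zeta^\star$ along a path in $\mathcal G$. Hence $\limsup_{t\to\infty}\|\zeta-\zeta^\star\|=\infty$. ∎

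### C. Proving Corollary 1

For a uniform schedule, $\lambda_2$ and $\lambda_n$ are constant multiples of $\alpha$. By Theorem 1, it remains only to show that a schedule with bounded $\lambda_2$ is not universal.

In that case, $\rho$ has a positive limit, and so does $b^TRb$ for some $b=\mathbf e_1-\mathbf e_2$. Use the agents $\dot z_i=-z_i+b_i+u_i$ at vertices 1 and 2, and integrators elsewhere. This network is in $\mathcal C_1$, has unit high-frequency gains, and obeys $\dot z=-Mz+b$, with $M,\xi,r_0$ defined as in Step 1. Since $\xi$ has finite total variation, variation of constants gives $z-\xi\to0$. But $\xi_1-\xi_2=2r_0$ has a positive limit, so $\zeta$ does not converge to $\zeta^\star$. ∎
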